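# THE WORST-CASE NUMBER OF HOMOGENEITY PATTERNS IN ℓ₁-REGULARIZED IMAGE RECONSTRUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regularized estimator whose potential function is nonsmooth at zero divides the data space into volumes. On each volume, a fixed set of differences between pixels vanishes. We count these volumes for least squares with the modulus potential, in the worst case over linear observation operators. The image is square and has $M$ pixels, there are $N\ge2$ data, and $\rho=M/N$ exceeds a constant.

For one-dimensional signals, the logarithm of the count is $O(N\log\rho)$. For images with nearest-neighbour differences, we prove that its exact order is $N\log^2\rho$. If horizontal and vertical differences at distance two are added, the order becomes $N\sqrt\rho$, up to a factor $\sqrt{\log\min(N,\rho)}$. With horizontal and vertical second-order differences it is $M$, even when there are only two data.

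## 1 INTRODUCTION

An image $x\in\mathbb R^M$ is often estimated from data $y\in\mathbb R^N$ by minimizing
$$\mathcal E_y(x)=\|Ax-y\|^2+\beta\Phi(x),\qquad \Phi(x)=\|Dx\|_1=\sum_{e\in\mathcal Q}|d_ex|. \tag{1}$$
Here $A$ is a matrix, $\beta>0$, and $d_ex$ is a difference over the clique $e$.

Nikolova [1, 2] showed that a potential function (PF) which is nonsmooth at zero, such as the modulus in (1), keeps a set $\mathcal J$ of differences null over a whole volume of data. Section 5.2 of [1] associates such a volume with every consistent configuration $\mathcal J$. That paper also stresses that images, unlike signals, have more cliques than pixels, and it states its results for arbitrary neighbourhoods.

We ask how many volumes there can be. *The answer depends strongly on the neighbourhood, although the PF is the same.* Let $P$ be the largest number of volumes over all $N\times M$ matrices $A$. For square images, $N\ge2$ and $\rho=M/N$ large enough, we obtain the following orders.

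| Differences | $\log P$ | $P$ for $N=2$ |
|---|---|---|
| signals (classical) | $O(N\log\rho)$ | $M^{O(1)}$ |
| four nearest neighbours | $\Theta(N\log^2\rho)$ | $M^{\Theta(\log M)}$ |
| distances 1 and 2 along the axes | $N\sqrt\rho$, within a factor $O(\sqrt{\log\min(N,\rho)})$ | $2^{\Theta(\sqrt M)}$ |
| second order along the axes | $\Theta(M)$ | $2^{\Theta(M)}$ |

Binary images alone give $2^{M-1}$ consistent configurations for first-order differences. Hence, when $N=o(M)$, only an exponentially small fraction of the configurations have a volume, whatever $A$ is. For second-order differences, the trivial bound $2^{\#\mathcal Q}$ can be improved only by a constant factor in the exponent.

The link between attainable patterns and faces of a polytope is known [3, 4, 5]; for the lasso, the number of patterns is studied in [4]. The closest counting results concern parametric optimization in graphs with $\nu$ vertices and freely chosen weights. With one parameter there are $\nu^{O(\log\nu)}$ shortest paths [6]. This is sharp [7, 9], even in planar graphs, as Gajjar and Radhakrishnan showed [10]. Upper bounds for several parameters appear in [10, 11]. Exponential examples are known for minimum cuts [8], for projections of Klee–Minty cubes [14], and for the lasso path with as many data as unknowns [15].

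We borrow from these works and say where. Our problem differs in two ways. First, the regularizer is fixed, unweighted and shift-invariant, so each example has to be found as a face of one given unit ball. Second, we count faces of all dimensions, with constants independent of $N$. We know of no earlier result giving the last three rows of the table.

## 2 VOLUMES OF A REGULARIZED ESTIMATOR

### 2.1 Difference Operators

The pixels are the points of $\{0,\dots,n-1\}^2$, and $M=n^2$. All cliques that fit in the image are used.

A *first-order* operator consists of the differences $x_{p+v}-x_p$, where $v$ ranges over a fixed finite set $V$ containing $(1,0)$ and $(0,1)$. Its cliques are the edges of a connected graph. We write $D_4$ when $V=\{(1,0),(0,1)\}$, and $D_+$ when $V=\{(1,0),(0,1),(2,0),(0,2)\}$.

The *second-order* operator $D_{\rm II}$ consists of the differences $x_{p-v}-2x_p+x_{p+v}$ for $v=(1,0)$ and $v=(0,1)$. Its kernel is spanned by the images $1,i,j,ij$.

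Logarithms are to base 2. The letters $c,C,\rho_0$ denote positive constants that depend only on the type of operator. In all theorems, $N\ge2$ and $\rho\ge\rho_0$.

### 2.2 Partition of the Data

The energy (1) attains its minimum, possibly at several images.

**Definition 1** *Let $\mathcal J(y)$ be the set of cliques whose difference vanishes at every minimizer of $\mathcal E_y$. A volume is a set $\{y:\mathcal J(y)=\mathcal J\}$ with nonempty interior. We denote by $P(D,N)$ the largest number of volumes over all $N\times M$ matrices $A$.*

By scaling, $P$ does not depend on $\beta$. It is nondecreasing in $N$, since zero rows can be added to $A$.

Introduce the polyhedron
$$Z=\{\eta\in\mathbb R^N:\ \langle\eta,Ax\rangle\le\Phi(x)\ \text{ for all }x\}.$$
Equivalently, $\eta\in Z$ when $A^T\eta=D^Tu$ for some $u$ with $\|u\|_\infty\le1$. Modulo $\ker A^T$, the set $Z$ is a polytope.

We say that $\eta\in Z$ *certifies* $x$ if $\langle\eta,Ax\rangle=\Phi(x)$. For any $u$ as above, this means
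$$u_e=\operatorname{sign}(d_ex)\quad\text{whenever } d_ex\ne0. \tag{2}$$
The vectors certifying $x$ form a face $Z(x)$ of $Z$.

The optimality condition for (1) says that $x$ is a minimizer if and only if $2(y-Ax)/\beta$ belongs to $Z(x)$. For given $y$, all minimizers have the same $Ax$ and the same $\Phi(x)$.

### 2.3 A Tool for Upper Bounds

Let $H_{\mathcal J}=\{x:d_ex=0\text{ for }e\in\mathcal J\}$. Call $x$ *basic* if its set $\mathcal J$ of null differences satisfies $\dim H_{\mathcal J}\le N+\dim\ker D$. For a first-order operator, this means that $x$ has at most $N+1$ connected constant zones.

**Lemma 1** *Suppose that every pair $(x,\eta)$, with $x$ basic and $\eta\in Z(x)$, receives one of $K$ codes. Suppose also that $\eta'$ certifies $x$ whenever $(x,\eta)$ and $(x',\eta')$ have the same code. Then $\mathcal J(y)$ takes at most $K$ values.*

*Proof.* We first show that every $y$ has a basic minimizer. Take a minimizer $x$ whose set $\mathcal J$ of null differences is maximal. If $x$ is not basic, some $v\in H_{\mathcal J}$ has $Av=0$ and $Dv\neq0$. The function $\mathcal E_y(x+tv)$ is affine near $t=0$, hence constant. Moving $t$ in a suitable direction until a further difference vanishes contradicts maximality.

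Next, for a minimizer $x$, the face $Z(x)$ determines $\mathcal J(y)$. Indeed, let $X$ be the set of images certified by every point of $Z(x)$. We show that $\mathcal J(y)$ is the set of cliques vanishing on $X$.

Every minimizer lies in $X$. Conversely, let $x'\in X$. The form $\langle\cdot,Ax\rangle$ is maximal over $Z$ exactly on $Z(x)$, where $\langle\cdot,Ax'\rangle$ equals $\Phi(x')$. So, for small $\varepsilon>0$,
$$\max_{\eta\in Z}\langle\eta,Ax-\varepsilon Ax'\rangle=\Phi(x)-\varepsilon\Phi(x').$$
By linear programming duality, some $x''$ has $Ax''=Ax-\varepsilon Ax'$ and $\Phi(x'')=\Phi(x)-\varepsilon\Phi(x')$. Then $x''+\varepsilon x'$ is a minimizer, and the triangle inequality for $\Phi(x''+\varepsilon x')$ is an equality. Every nonzero difference of $x'$ is therefore nonzero at this minimizer.

Finally, for each nonempty face of the form $Z(x)$ with $x$ basic, choose such an $x$ and a point $\eta$ in the relative interior of the face. If two of these pairs have the same code, each face contains a relative interior point of the other. The two faces then coincide. ∎

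We also use the standard bound for hyperplane arrangements. A family of at most $H$ affine functions on $\mathbb R^N$, where $H\geq N$, has at most
$$\sum_{k\le N}\binom Hk2^k\le(2\mathrm eH/N)^N \tag{3}$$
sign vectors, zero being counted as a sign.

**Remark 1** For signals with differences of a single order, the rows of $D$ are independent. A basic signal then has at most $N$ nonzero differences. By (2), $\operatorname{sign}(Dx)$ is an admissible code, so $P\le(2\mathrm e\rho)^N$.

### 2.4 Tools for Lower Bounds

Here images are taken modulo $\ker D$, so that $\{\Phi\le1\}$ is a polytope. A linear form $\ell\le\Phi$ defines its face $\Pi=\{x:\ell(x)=\Phi(x)=1\}$.

Consider a family $f_\theta=a_0+\sum_{i=1}^{N-1}\theta_ia_i$ of affine functions on $\Pi$. It *selects* $v$ if, for some $\theta$, the point $v$ is the only minimizer of $f_\theta$ over $\Pi$.

**Lemma 2** *If such a family selects $K$ points, then $P(D,N)\ge K$.*

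*Proof.* Since $\ell=1$ on $\Pi$, the $a_i$ extend to linear forms vanishing on $\ker D$. Let $A$ have the rows
$$\ell-\varepsilon a_0,\quad-\varepsilon a_1,\quad\dots,\quad-\varepsilon a_{N-1}.$$
For small $\varepsilon>0$, each selected point $v$, with its parameter $\theta$, is the only maximizer of $\langle(1,\theta),Ax\rangle$ over $\{\Phi\le1\}$. This property persists when the vector $(1,\theta)$ is perturbed.

Hence there is a nonempty, relatively open subset $G$ of the hyperplane $\langle\eta,Av\rangle=1$ whose points certify exactly the images of $\mathbb R_+v+\ker D$. The data $y=tAv+\beta\eta/2$, with $t>0$ and $\eta\in G$, fill an open set. Their minimizers are $tv+\ker D$, so $\mathcal J(y)$ is the set $\mathcal J$ of null differences of $v$.

As $v$ is a vertex, $H_{\mathcal J}=\mathbb Rv+\ker D$. Distinct vertices of $\Pi$ therefore give distinct sets $\mathcal J$. ∎

Appending $\dim\ker D$ rows that are jointly injective on $\ker D$ makes these minimizers unique, without changing their differences.

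**Remark 2** We may minimize a list $f_1,f_2,\dots$ of such families lexicographically. For finitely many values of $\theta$ and small $\varepsilon$, the single family $\sum_k\varepsilon^kf_k$ selects the same vertices.

**Lemma 3** *Let $D$ be first-order, and let $S,T$ be disjoint, nonempty, connected sets of pixels. Call $U$ a minimum cut if it minimizes $\Phi(1_U)$ subject to $S\subset U$ and $U\cap T=\emptyset$. Up to a scale factor, the convex hull of the indicators of minimum cuts is a face $\Pi$.*

*Proof.* Take a maximum flow $u$ from $S$ to $T$, with unit capacities, that vanishes on the edges inside $S$ and inside $T$. Its value $\phi>0$ is the minimum cut value. Put $\ell(x)=\sum_eu_ed_ex\le\Phi(x)$, with each difference taken as the upstream value minus the downstream value.

Suppose $\ell(x)=\Phi(x)=\phi$. Then $x$ is constant on $S$ and on $T$, and flow conservation gives $\ell(x)=\phi\,(x_S-x_T)$. So we may take $x_S=1$ and $x_T=0$. The formula $\Phi(x)=\int\Phi(1_{\{x>t\}})\,dt$ now shows that $0\le x\le1$ and that $x$ is an average of indicators of minimum cuts. Conversely, every such average satisfies $\ell=\Phi=\phi$. ∎

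## 3 NEAREST NEIGHBOURS

**Theorem 1** $\quad cN\log^2\rho\le\log P(D_4,N)\le CN\log^2\rho.$

### 3.1 Upper Bound

We pass to contours by planar duality, as in [13]. We then combine the halving of paths from [6] with the refinement of an arrangement after each round of comparisons, as in [12]. The halving is stopped at length $\rho$, which gives the sharp dependence on $N$.

*Costs.* Consider the graph whose vertices are the corners of the pixels and whose arcs are their sides, with both orientations. Give length 0 to the sides on the border of the image and length 1 to the others. Let $\partial p$ be the counterclockwise boundary of pixel $p$.

Choose an antisymmetric function $\omega_\eta$ on the arcs, linear in $\eta$, whose sum along $\partial p$ is $(A^T\eta)_p$. For example, put partial row sums of $A^T\eta$ on the vertical sides and zero on the horizontal ones. The *cost* of an arc is its length minus $\omega_\eta$.

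A closed walk with winding numbers $w=(w_p)$ has length at least $\Phi(w)$, and $\omega_\eta$ sums to $\langle\eta,Aw\rangle$ along it. So for $\eta\in Z$, no closed walk has negative cost.

Write $\sum_px_p\,\partial p$ as a nonnegative circulation that uses each side in at most one direction. Let $\Gamma(x)$ be its directed support. The cost of this circulation is $\Phi(x)-\langle\eta,Ax\rangle$. It decomposes into directed cycles, and a small multiple of any directed cycle of $\Gamma(x)$ can be subtracted from it. Hence, for $\eta\in Z$,
$$\eta\text{ certifies }x\iff\text{all closed directed walks in }\Gamma(x)\text{ have cost }0. \tag{4}$$

*Pieces.* Let $x$ be basic. The plane graph $\Gamma(x)$ has at most $N+1$ bounded faces, and its vertices have degree at least 2. Euler's formula gives $\sum(\deg-2)\le2N$. Thus $\Gamma(x)$ consists of at most $3N$ walks between vertices of degree at least 3, and at most $N+1$ isolated cycles. All of them are directed, by conservation at the vertices of degree 2.

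Choose the integer $k_0$ with $\rho\le2^{k_0}<2\rho$. There are at most $4M$ sides. So we can cut these walks and cycles into at most $9N$ *pieces*, each with at most $2^{k_0}$ arcs.

Call a walk *$k$-optimal* if it is cheapest among the walks with the same ends and at most $2^k$ arcs. If $\eta$ certifies $x$, every piece is $k_0$-optimal. Indeed, a piece extends to a closed walk of $\Gamma(x)$, which has cost 0. A cheaper substitute would give a closed walk of negative cost.

*Classes.* For each $k$ we divide $\mathbb R^N$ into classes on which the set of all $k$-optimal walks is constant. One class suffices for $k=0$.

On a class of level $k$, each optimal cost $\delta(p,q)$ agrees with an affine function of $\eta$. The $(k+1)$-optimal walks from $p$ to $q$ are the concatenations of two $k$-optimal walks at a point $r$ that minimizes $\delta(p,r)+\delta(r,q)$. It is enough to compare these sums for all $p,q,r,r'$.

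For $k<k_0$ this requires at most $CM\rho^6$ comparisons. By (3), each class splits into at most $(C\rho^7)^N$ classes. At level $k_0$ there are at most $2^{CN\log^2\rho}$ classes.

*Code.* Encode $(x,\eta)$ by the class of $\eta$ at level $k_0$ and by the set of ordered pairs of ends of the pieces. There are at most $CM\rho^2$ possible pairs, hence at most $(C\rho^3)^{9N}$ such sets.

Let $(x',\eta')$ have the same code. The pieces of $x$ are then $k_0$-optimal for $\eta'$. A directed cycle of $\Gamma(x)$ is a succession of whole pieces. Replace each by a piece of $x'$ with the same ends. This preserves the cost for $\eta'$ and produces a closed walk of $\Gamma(x')$, whose cost is 0. By (4), $\eta'$ certifies $x$, and Lemma 1 gives the bound. ∎

### 3.2 Lower Bound

*Windows.* Take a square cell of side $L+2$. Put its bottom row in $S$ and its top row in $T$. Put the rest of its left column in $S$ and the rest of its right column in $T$. An $L\times L$ *window* remains.

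Put the first column of the image in $S$. Next to it, starting at the bottom, place a $\lceil\sqrt N\rceil\times\lceil\sqrt N\rceil$ array of cells, leaving at least one column on the right. Put all pixels to the right of the array or above it in $T$. Keep $N-1$ windows and give the others to $S$. Both $S$ and $T$ are connected, and we can take $L\ge\sqrt\rho/3$.

Each row and each column of a window is cut at least once. So the minimum cuts are obtained by choosing independently, in each window, a set closed under moves down and left.

The boundary of such a set is a staircase from the upper left corner to the lower right corner. Record it as a word $b_1\dots b_{2L}$, with $b_i=1$ for a horizontal step. The first $L$ letters are arbitrary.

Put $h_i=b_1+\dots+b_i$. Each indicator of an event $h_i\ge j$ is either constant or the value of one pixel. Consequently, *any sum of functions of the individual $h_i$ agrees, on the minimum cuts, with an affine function of the image.*

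*One window.* We use a compact form of the recursion of [7, 9, 10], in which a shift of height transmits the earlier digits of the parameter.

Let $m=\lfloor\frac12\log L\rfloor$ and $q=2^m$. Divide the first $(q-1)(2^m-1)\le L$ letters into $2^m-1$ *slots* of $q-1$ letters. Regard the slots as the nodes of a complete binary tree, each node lying between its two subtrees. Leaves have rank 1 and the root has rank $m$.

For a slot $\sigma$, let $b_{\sigma,i}$ be its letters. Put $\psi_\sigma=\frac12(h_{\rm end}^2-h_{\rm start}^2)$, using the heights at its two ends.

If $\sigma$ has rank $k$, choose in its left subtree one slot $\sigma_j$ of each rank $j<k$. Let $\sigma_j'$ be the corresponding slot of the right subtree. Define
$$f_\sigma=\sum_{i=1}^{q-1}(iq^{-k}-\theta)\,b_{\sigma,i}+\sum_{j<k}q^{-j}(\psi_{\sigma_j'}-\psi_{\sigma_j}),\qquad f_k=\sum_{\operatorname{rank}\sigma=k}f_\sigma .$$

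Let $\theta\in(0,1)$ not be a multiple of $q^{-m}$, and let $t_1,t_2,\dots$ be its digits in base $q$. We claim that a word minimizes $(f_1,\dots,f_k)$ lexicographically exactly when each slot of rank $j\le k$ consists of $t_j$ ones followed by zeros.

Assume this for $k-1$, restrict to those words, and let $\sigma$ have rank $k$. Its two subtrees carry the same letters, with a fixed number $o$ of ones in each. Corresponding heights in the two subtrees differ by $o+\sum_ib_{\sigma,i}$. Hence
$$\psi_{\sigma'_j}-\psi_{\sigma_j}=t_j\Big(o+\sum_ib_{\sigma,i}\Big),$$
and therefore
$$f_\sigma=\text{const}+\sum_{i}\Big(iq^{-k}+\sum_{j<k}t_jq^{-j}-\theta\Big)b_{\sigma,i}.$$
The coefficient of $b_{\sigma,i}$ is negative for $i\le t_k$ and positive otherwise. This proves the claim.

A last objective $\sum_ih_i$ fixes the remaining letters. By Remark 2, one parameter selects $q^m=2^{m^2}$ staircases.

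Now give each window its own parameter and add the objectives. Lemmas 2 and 3 yield $\log P\ge(N-1)m^2\ge cN\log^2\rho$. ∎

## 4 LARGER NEIGHBOURHOODS

**Theorem 2** *For every first-order operator $D$,*
$$\log P(D,N)\le CN\sqrt{\rho\,\log\min(N,\rho)}.$$
*Moreover, $\log P(D_+,N)\ge cN\sqrt\rho$.*

### 4.1 Upper Bound

Put $\mu=\log\min(N,\rho)\geq 1$. Let $s$ be the largest power of two not exceeding $\sqrt{\rho\mu}$; then $s\le\min(n,\rho)$. Divide the image into blocks of side $s$, truncated at the border, and subdivide them dyadically.

The *rim* of a block consists of its pixels that have a neighbour outside it. A block of side $2^k$ has at most $C2^k$ rim pixels. For a subset $U$ of a block $B$, put
$$f^B_\eta(U)=\sum_{e\subset B}|d_e1_U|-\langle\eta,A1_U\rangle .$$
Call $U$ *optimal* if it minimizes $f_\eta^B$ among the subsets of $B$ with the same trace on the rim.

*Classes.* We divide $\mathbb R^N$ into classes of level $k$, on which the optimal sets of all blocks of side $2^k$ are constant. One class suffices for $k=0$.

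The rims of the children of $B$ contain the rim of $B$ and the ends of all edges between children. On a class of level $k$, each choice of traces on the children's rims has a best value of $f_\eta^B$ that is affine in $\eta$. Comparing these values determines the optimal sets of $B$.

Over all blocks this takes at most $M2^{C2^k}$ comparisons. By (3), the logarithm of the final number of classes is at most
$$CN\sum_{2^k\le s}(2^k+\log\rho)\le CN(s+\log^2\rho).$$

*Code.* From now on, blocks have side $s$. Encode $(x,\eta)$ by:

- the class of $\eta$;
- the signs of $d_ex$ on the edges between blocks;
- the ordering, with ties, of the values of $x$ on each rim.

There are at most $CM/s$ such edges and rim pixels. A basic image takes at most $\min(Cs,N+1)$ values on a rim. So the last two items need at most $C\mu M/s$ bits. In total, the logarithm of the number of codes is at most $CN\sqrt{\rho\mu}$.

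It remains to check the hypothesis of Lemma 1. For $A^T\eta=D^Tu$ with $\|u\|_\infty\le1$, put
$$F^B_u(U)=\sum_{e\subset B}\big(|d_e1_U|-u_e\,d_e1_U\big)\ge0 .$$
The difference $F_u^B-f_\eta^B$ depends only on the trace on the rim.

Let $(x,\eta)$ and $(x',\eta')$ have the same code, with vectors $u$ and $u'$. Take any level set $U=\{x>t\}\cap B$. By (2), $F^B_u(U)=0$. So $U$ is optimal for $\eta$, and hence for $\eta'$.

Some level set $U'$ of $x'$ in $B$ has the same trace on the rim. Therefore $F_{u'}^B(U)\le F^B_{u'}(U')=0$. As $t$ is arbitrary, $x$ and $u'$ satisfy (2) inside every block. They also satisfy it between blocks, where $x$ and $x'$ have the same signs. Thus $\eta'$ certifies $x$. ∎

### 4.2 Lower Bound

With $D_+$, two chains of pixels can cross without being adjacent. We use this to realize a binary counter of the kind that underlies Carstensen's parametric cuts [8].

*Windows.* Let $k=2m$. Place $N-1$ disjoint windows of side $6k+6$, with corners in $6\mathbb Z^2$. This is possible with $m\ge c\sqrt\rho$. In local coordinates, for $1\le a,b\le k$, the *free* pixels of a window are:

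- the row wires $\{(i,6b):i=2,4,\dots,6k\}$;
- the column wires $\{(6a+1,j):j=3,5,\dots,6k+1\}$;
- the contacts $(6a,6b+1)$.

The set $T$ consists of:

- all (even, odd) pixels of the image other than contacts;
- the row wires shifted by $(0,-2)$ and the column wires shifted by $(2,0)$;
- the pixels $(6k+2,6b)$ and $(6a+1,6k+3)$ of each window.

All remaining pixels form $S$.

The (odd, even) pixels form a connected subset of $S$, and every other pixel of $S$ is adjacent to it. The (even, odd) pixels of $T$ form a grid from which well-separated interior points have been removed. This grid is connected, and every other pixel of $T$ is adjacent to it. So Lemma 3 applies.

Each wire is a path running from a pixel of $S$ to a pixel of $T$. Off this path, a wire pixel has three neighbours in $S$ and three in $T$, except that a contact may replace one of the latter. A contact has two neighbours in $S$, four in $T$, one on a row wire and one on a column wire.

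For a binary image equal to 1 on $S$ and 0 on $T$, it follows that
$$\Phi(x)=\text{const}+\sum_{\rm wires}(\text{changes along the path})+2\sum_{{\rm contacts}\ p}\ \sum_{r}\max(x_p-x_r,0),$$
where $r$ runs over the two wire neighbours of $p$. Hence the minimum cuts are those in which each wire is nonincreasing and each contact is at most both of its wire neighbours.

*One window.* First minimize the sum, over the wires, of the first value minus the last. This makes every wire constant.

Name the row values $v_i,\bar v_i$ and the column values $w_i,\bar w_i$, for $1\le i\le m$. At this stage they are independent bits. Write $[v,w]$ for the value of the contact between two wires. Let $f_i$ be the sum of
$$(1-2^{-i}-\theta)v_i-\sum_{j<i}2^{-j}[v_i,\bar w_j]+(\theta-2^{-i})\bar v_i-\sum_{j<i}2^{-j}[\bar v_i,w_j] \tag{5}$$
and of the same expression with rows and columns exchanged.

Let $\theta\in(0,1)$ not be a multiple of $2^{-m}$, and let $t_j$ be its binary digits. Suppose that the earlier objectives have forced $v_j=w_j=t_j$ and $\bar v_j=\bar w_j=1-t_j$ for $j<i$. They involve no wire of index $i$ and none of its contacts.

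At a minimum of $f_i$, each contact in (5) equals the product of its two wires. Then (5) becomes
$$\Big(\sum_{j<i}t_j2^{-j}+2^{-i}-\theta\Big)(v_i-\bar v_i).$$
This forces $v_i=t_i$ and $\bar v_i=1-t_i$. The columns behave in the same way.

A last objective, the sum of all contacts, makes the cut unique. So each window selects $2^m$ cuts with one parameter, and Lemma 2 gives $\log P\ge(N-1)m$. ∎

## 5 SECOND-ORDER DIFFERENCES

**Theorem 3** $\quad cM\le\log P(D_{\rm II},N)\le2M.$

The upper bound holds because $\#\mathcal Q\le2M$. For the lower bound it is enough to take $N=2$. It then follows from Lemma 2 and the next two lemmas, which concern the polytope
$$\Pi_K=\{\sigma\in[0,1]^K:\ \sigma_{k+1}\le4\sigma_k,\ \ \sigma_{k+1}\le4(1-\sigma_k)\ \text{ for }k<K\}.$$

### 5.1 A Polytope with Many Selected Vertices

The first lemma is a variant of the Klee–Minty projections in [14]. Its proof uses the sawtooth recursion familiar from [16].

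**Lemma 4** *A one-parameter family selects $2^K$ points of $\Pi_K$.*

*Proof.* We maximize $\theta\sigma_1+\sum_{k\ge2}16^{1-k}\sigma_k$. On $[0,1]$, put $\Lambda(s)=\min(4s,4-4s,1)$ and
$$g_1=0,\qquad g_{k+1}(s)=\tfrac1{16}\max_{0\le t\le\Lambda(s)}\big(t+g_k(t)\big).$$
For given $\sigma_1=s$, the best value of the objective is $\theta s+g_K(s)$. In particular, $g_K$ is concave.

If the slopes of $g_k$ lie in $[-\frac12,\frac12]$, the maximum above is attained only at $t=\Lambda(s)$. The slopes of $g_{k+1}$ then lie in $[-\frac38,\frac38]$. By induction this holds for all $k$, so $\sigma_1$ determines the optimal point.

Each kink of $g_k$ in $(0,1)$ produces two kinks of $g_{k+1}$, and there are new kinks at $\frac14$ and $\frac34$. Thus $g_K$ has $2^K-2$ kinks. Each kink, and each endpoint, is the only maximizer of $\theta s+g_K(s)$ for some $\theta$. ∎

### 5.2 Realization as a Face

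**Lemma 5** *For $D_{\rm II}$ and large $M$, some face $\Pi$ is affinely isomorphic to $\Pi_K$ with $K\ge cM$.*

*Proof.* We build a linear space of images, called *patterns*, with coordinates $\gamma$ and $\sigma_k,\sigma_k'$ for $k\le K$. Each pixel is either empty, that is zero, or carries a nonzero integer multiple of one coordinate. All odd rows are empty, and so is a margin of width three.

*The core.* Figure 1 shows the even rows of the $k$-th core, where $\sigma=\sigma_k$, $\sigma'=\sigma'_k$ and $\tau=\sigma_{k+1}$. In the last core, $\tau$ is omitted.

| $j\backslash i$ | −7 | −6 | −5 | −4 | −3 | −2 | −1 | 0 | 1 | 2 | 3 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| **0** | | | | | | γ | | −γ | | γ | |
| **2** | | | | | | −γ | 2σ | γ | 2σ′ | −γ | |
| **4** | 2σ | | −2σ | | 2σ | | −2σ | | −2σ′ | | 2σ′ |
| **6** | −2σ | −σ | | | −2σ | −4σ | | τ | | −4σ′ | −2σ′ |
| **8** | | σ | | | | | | −τ | | | |

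Fig. 1: A core. The index $j$ increases downwards.

A *wire* is a chain of pixels at horizontal or vertical steps of length two, with empty pixels in between, whose entries alternate in sign. Four wires leave the core:

- $\gamma$, upwards from $(0,0)$;
- $\sigma'$, to the right from $(3,4)$;
- $\tau$, downwards from $(0,8)$;
- $\sigma$, to the left from $(-6,8)$.

On the wires of $\gamma$, $\sigma$ and $\tau$, the coefficient at $(i,j)$ is $-(-1)^{(i+j)/2}$. This rule is invariant under a half-turn and under translations in $4\mathbb Z^2$. So the signs agree whenever we join such wires.

*The layout.* Let $L$ be a large constant, and use a coarse grid of mesh $8L$. Draw a curve that sweeps the image in horizontal passes, alternately rightwards and leftwards. Place the cores at coarse nodes along it, giving a half-turn to those on leftward passes. Consecutive cores, and consecutive passes, are a fixed number of coarse steps apart.

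All the $\gamma$-wires now leave on the same side of the curve. Join them to one wire that follows the curve on that side.

The $\sigma_k'$-wire runs one coarse step forward and stops. The $\tau$-wire of core $k$ bypasses it on the side opposite to $\gamma$, and becomes the $\sigma$-wire of core $k+1$. Give each $\sigma_k$-wire one dead-end branch as well. Leave a free coarse cell beyond every dead end.

There are no crossings, and outside the cores no clique meets two different coordinates. Each of $\sigma_k,\sigma_k'$ occupies $O(L)$ pixels, and $K\ge cM/L^2$ for large $M$. These constants do not depend on $L$.

*The form $\ell$.* Inspection of Figure 1 shows that on patterns, each difference is identically zero, or a nonzero integer multiple of one coordinate, or one of
$$2\gamma+2\sigma,\quad2\gamma+2\sigma',\quad-2\sigma-2\sigma',\quad\tau-4\sigma,\quad\tau-4\sigma',\quad2(\sigma+\sigma'-\gamma).$$
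Set $u_e=0$ in the first case. In the second, let $u_e$ be the sign of the multiple. For the six listed forms, take $u_e=1,1,-1,-1,-1,0$ respectively.

Put $\ell(x)=\sum_eu_ed_ex\le\Phi(x)$. Equality holds exactly when $d_ex=0$ wherever $u_e=0$, and $u_ed_ex\ge0$ elsewhere.

Any image with equality is a pattern modulo $\ker D$. To see this, note that it is affine on the first two columns. Subtract the element of $\ker D$ that agrees with it there. The result is affine on every empty row, hence zero on it. Every other empty pixel is the centre of a vertical clique whose ends lie in empty rows, so it is zero too. Finally, the pixels of each coordinate are linked by null cliques of the forms $(a,0,-a)$, $(0,a,2a)$ and $(2a,a,0)$, which fix their ratios.

Thus $\{\ell=\Phi\}$ is, modulo $\ker D$, the cone
$$\sigma_k,\sigma_k'\ge0,\qquad\sigma_k+\sigma_k'=\gamma,\qquad\sigma_{k+1}\le4\sigma_k,\qquad\sigma_{k+1}\le4\sigma'_k. \tag{6}$$
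Its section $\gamma=1$ is $\Pi_K$. It remains to make $\ell$ proportional to $\gamma$ on this cone.

*Balancing.* On patterns, write
$$\ell=w_0\gamma+\sum_k(w_k\sigma_k+w_k'\sigma_k').$$
The integers $w_k,w_k'$ are $O(L)$. They are also even. Indeed, the sum of all differences of a pattern is zero, and changing a sign or omitting the form $2(\sigma+\sigma'-\gamma)$ preserves the parity of each coefficient.

At a dead end, we may attach a Young diagram $Y$ by one step to its corner cell. We draw it with mesh two, and its entries alternate in sign as on the wire. This leaves the derivation of (6) unchanged.

Suppose the wire has coefficients $\pm1$. The two cliques centred at each cell of $Y$ contribute 4 in total, each boundary side contributes 1, and the attachment removes 2. So the weight of the coordinate increases by
$$4|Y|+2(\text{width}+\text{height})-2 .$$

Attach an $L\times L$ square to each $\sigma_k'$-wire. Its coefficients are $\pm2$, so $w_k'-w_k$ becomes an even integer of size $8L^2+O(L)$.

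For the $\sigma_k$-wire, use a diagram of width $2L$ and height $2L$ or $2L-1$. Its area can be any integer between that of the hook and that of the rectangle. The possible increases therefore include every even integer in $[24L,15L^2]$.

Fix $L$ large enough. We can then choose the diagrams so that $w_k=w_k'$ for all $k$. On the cone (6), this gives $\ell=(w_0+\sum_kw_k)\gamma$. The factor is positive, because $\ell=\Phi>0$ at nonzero points of the cone. So the face $\{\ell=\Phi=1\}$ is a scaled copy of $\Pi_K$. ∎

## 6 VARYING THE REGULARIZATION

The same orders appear when the data are fixed and $\beta$ varies.

**Corollary 1** *Let $N=2$. The largest number of sets $\mathcal J(y)$ met as $\beta$ ranges over $(0,\infty)$, for fixed $A$ and $y$, is $M^{\Theta(\log M)}$ for $D_4$, $2^{\Theta(\sqrt M)}$ for $D_+$, and $2^{\Theta(M)}$ for $D_{\rm II}$.*

*Proof.* Changing $\beta$ amounts to scaling $y$. Our upper bounds count all values of $\mathcal J(y)$, so they apply.

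For the lower bounds, take $A$ from Lemma 2, with $K\geq 3$ selected points. Then $Z$ is a centrally symmetric polygon, and the $K$ configurations correspond to $K$ pairs of opposite edges. The optimality condition says that the certificate is the projection of $2y/\beta$ on $Z$. Multiplying $A$ on the left by an invertible matrix lets us replace $Z$ by any invertible linear image.

Arrange that $(1,0)$ is interior to a vertical edge. The upper half of the boundary consists of an ascending arc, at most one horizontal edge, and a descending arc. After a reflection if necessary, the ascending arc from $(1,0)$ contains edges from at least $K/2-1$ of the pairs, not counting the vertical edge.

Stretch the vertical axis by a large factor and take $y=(1,1)$. The ray through $y$ leaves $Z$ through the vertical edge, and $\langle y,\cdot\rangle$ is maximal only at the top of the ascending arc.

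As $\beta$ decreases to 0, the projection moves continuously along the boundary from the first point to the second, within the half-plane $\langle y,\cdot\rangle>0$. It therefore visits the interiors of all the edges above. At those points $Ax\ne0$, so the corresponding configurations occur. ∎

**Remark 3** The hierarchy disappears for global minimizers with the "0-1" PF. Any vector $Ax$ is also produced by an image with at most $N$ nonzero pixels. So, for each operator considered here, a global minimizer has at most $CN$ nonzero differences, and only $2^{O(N\log\rho)}$ configurations occur.

## 7 CONCLUSION

We have determined the order of the logarithm of the worst-case number of volumes for nearest-neighbour and for second-order differences, uniformly in the number of data. Nonsmoothness at zero explains why these volumes exist, but their number depends on the geometry of the cliques.

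Three limitations remain. For $D_+$, the bounds match when $N$ is bounded, and differ in general by the factor $\sqrt{\log\min(N,\rho)}$. For the eight nearest neighbours, we prove only the upper bound of Theorem 2. Finally, the lower bounds use specially built matrices with many scales, and we make no claim about the count for a typical blur or a random operator.
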